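# MINIMAX-OPTIMAL GRAPH CONVOLUTION FROM RELATIVE DEGREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks classify nodes by averaging noisy features across edges, and homophily is the usual explanation for their success. We determine how much homophily is needed when the graph is arbitrary, and give a degree normalization that reaches this limit. Consider binary labels with node homophily at least $1-\eta$ and Gaussian feature noise of variance $\sigma^2\ge1$. For $\sigma^4\eta\le1$, the minimax misclassification rate over graphs with sufficiently large components is
$$\Theta\Big(\sigma^4\eta\,\log^2\frac{e}{\sigma^4\eta}\Big).$$
The lower bound applies to every algorithm. The upper bound is attained, at the optimal order of depth, by *balanced graph convolution* (BGC), a linear network that uses only degree ratios and one fixed scalar per layer. On every connected $n$-node graph, $k$ layers reduce the noise variance at every node by a factor $\Omega(\min\{k,n\})$. For real-valued signals, filters of the same operator are minimax optimal, up to an absolute constant, on each individual graph. In contrast, uniform denoising is impossible by repeating any positive rule that depends only on endpoint degrees, or by any polynomial filter of GCN or mean propagation.

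## 1 INTRODUCTION

A graph convolution must decide how much each neighbor counts. GCN (Kipf & Welling, 2017) divides a message by the geometric mean of the endpoint degrees, while the mean aggregator (Hamilton et al., 2017) divides by the receiver's degree. Degree-potential calibration (DPC; Anonymous, 2027) learns a shared and a receiver-dependent correction between these rules. Its companion, signed spectral calibration (SSC), adds one bounded scalar per layer. That work raises two questions: how should degree ratios set the message weights, and how much spectral freedom is needed afterward? It also reports that calibrated local networks compete with graph Transformers. Its risk analysis, however, uses regular graphs, where all these normalizations coincide.

We answer both questions in a minimax sense. We keep that paper's feature model, in which each node observes its label in Gaussian noise, and allow the graph to be arbitrary. Two examples show the difficulty. On a large star, repeated mean aggregation leaves a constant weight on the hub's noisy feature. On a large clique with a pendant node at each vertex, GCN almost disconnects the pendant nodes. We prove that no positive rule based on the two endpoint degrees escapes such failures.

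Our remedy alternates mean aggregation with its normalized transpose. The normalizer is the average degree ratio between a receiver and its neighbors. A Chebyshev recurrence on the resulting operator then gives an optimal classifier. Our contributions are:

- We construct BGC and prove that $k$ layers average $\Omega(\min\{k,n\})$ samples at every node of every connected graph, with bias controlled by node homophily (Theorem 1). The constants do not depend on size, degrees or expansion.
- We determine the minimax classification risk under node homophily, including its logarithmic factor (Theorem 2). The threshold is $\eta\asymp\sigma^{-4}$, and no nonlinear or global method improves on BGC by more than a constant factor in the worst case. For reconstruction, optimality holds graph by graph (Theorem 3).
- We show that the standard alternatives fail. Endpoint rules and polynomial filters of GCN or mean propagation can stall at a bounded number of samples (Theorem 4), and the SSC range needs quadratically more depth (Proposition 1).

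## 2 BACKGROUND

**Degree-aware propagation.** Let $G$ be a simple undirected graph with $n$ nodes, none isolated. Write $A$ for its adjacency matrix, $D=\mathrm{Diag}(d_i)$ for its degree matrix, and $m(G)$ for the size of its smallest component. With $\widetilde A=A+I$ and $\widetilde D=D+I$, GCN and mean propagation are
$$P_{\rm g}=\widetilde D^{-1/2}\widetilde A\widetilde D^{-1/2},\qquad P_{\rm m}=\widetilde D^{-1}\widetilde A.$$
An *endpoint rule* is a pair of positive functions $w,u$. On each graph it defines a matrix $T$ with $T_{ij}=w(d_i,d_j)$ for $i\sim j$, $T_{ii}=u(d_i)$, and zeros elsewhere. Examples include $\widetilde A$, $P_{\rm g}$, $P_{\rm m}$ and the shared DPC operator $(1-\alpha)P_{\rm g}+\alpha P_{\rm m}$.

**Classification under homophily.** The labels $y\in\{\pm1\}^n$ are unknown. A classifier $\widehat y$ observes $G$ and $x=y+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,I)$. Its risk is $R(\widehat y,y)=n^{-1}\sum_i\Pr(\widehat y_i\ne y_i)$. Define
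$$\eta(y)=\frac1n\sum_i\frac{|\{j\sim i:y_j\ne y_i\}|}{d_i},\qquad \mathcal E(f)=\sum_i\frac1{d_i}\sum_{j\sim i}(f_i-f_j)^2. \tag{1}$$
Then $1-\eta(y)$ is the node homophily of Pei et al. (2020), and $\mathcal E(y)=4n\eta(y)$.

A matrix $H$ gives the classifier $\mathrm{sign}(Hx)$, with ties broken at random. Its *effective sample size* at node $i$ is
$$N_i(H)=\frac{(\sum_jH_{ij})^2}{\sum_jH_{ij}^2},$$
taken to be zero for a zero row. If the labels are constant on the support of row $i$, the error at $i$ is at least $\Phi(-\sqrt{N_i(H)}/\sigma)$, where $\Phi$ is the standard Gaussian distribution function.

**Statistical guarantees.** Sharp analyses of graph convolution mostly concern random graph models (Baranwal et al., 2023; Wu et al., 2023; Vinas & Amini, 2024; Chen et al., 2026). For arbitrary connected graphs, Padilla et al. (2018) prove denoising bounds in terms of unnormalized total variation or cut size, using global nonlinear estimators. Node homophily does not control these quantities when degrees are unbounded. For ellipsoidal signal classes, the near-optimality of linear shrinkage is classical (Pinsker, 1980; Donoho et al., 1990). The form $\mathcal E$ has unbounded spectrum over all graphs, so the issue in Theorem 3 is to attain this optimality at a depth independent of the graph.

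**Random walks and gossip.** Up to a factor of two, $\mathcal E$ uses the minimum-degree conductances that Abdullah et al. (2015) and David & Feige (2018) studied for hitting and cover times. Stars and cliques with pendant nodes are standard examples there. We borrow the classical bound on degree sums along shortest paths, and the use of path estimates to control spectral measures (Lyons & Oveis Gharan, 2018).

Berthier et al. (2020) accelerate local averaging with Jacobi polynomials, given a symmetric stochastic matrix on the edges and its spectral dimension. Our recurrence is of that type. On a star, however, any such matrix has total weight at most one between the hub and all its leaves. We use a two-step bistochastic normalization instead, whose algebraic form is known from anchor graphs and kernel methods (Liu et al., 2010; Coifman & Hirn, 2013). To our knowledge, its uniform guarantee, the minimax rate and the impossibility theorem below are new.

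## 3 BALANCED GRAPH CONVOLUTION

**Layer overview.** For each receiver $i$, let
$$t_i=\frac1{d_i}\sum_{j\sim i}\frac{d_i}{d_j}$$
be its average degree ratio. Define two neighborhood averages:
$$(Kz)_i=\frac1{1+t_i}\Big(z_i+\frac1{d_i}\sum_{j\sim i}\frac{d_i}{d_j}z_j\Big),\qquad (Mz)_i=\frac12\Big(z_i+\frac1{d_i}\sum_{j\sim i}z_j\Big). \tag{2}$$
Set $W=MK$. Starting from $z^{(0)}=x$ and $z^{(1)}=Wx$, BGC computes
$$z^{(l+1)}=Wz^{(l)}+\frac{l}{l+2}\big(Wz^{(l)}-z^{(l-1)}\big). \tag{3}$$
We write $z^{(k)}=H_kx$ and predict $\mathrm{sign}(H_kx)$.

The step $K$ replaces a hub's state by an average of its low-degree neighbors. The step $M$ then lets every node listen to its neighbors with total weight one half, however large their degrees are.

### 3.1 DEGREE BALANCING

Let $S=\mathrm{Diag}(M^\top\mathbf 1)=\mathrm{Diag}((1+t_i)/2)$. Then $K=S^{-1}M^\top$ and $W=MS^{-1}M^\top$. Thus $W$ is symmetric, positive semidefinite and stochastic, and $L=I-W$ has spectrum in $[0,1]$.

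**Lemma 1 (Energy comparison).** *For $f\in\mathbb R^n$ and $g=Kf$,*
$$f^\top Lf\le\tfrac12\mathcal E(f),\qquad \|f-g\|^2\le2f^\top Lf,\qquad \mathcal E(g)\le4f^\top Lf,\qquad \|g\|^2\le2\|f\|^2.$$

Homophilous labels therefore have low frequency for $L$. Conversely, every low-frequency vector is close to one of small energy. The next lemma shows that such a vector cannot concentrate on a node.

**Lemma 2 (Uniform pointwise bound).** *For every node $v$, integer $1\le r\le m(G)$ and $f\in\mathbb R^n$,*
$$f_v^2\le\frac{436}{r}\big(\|f\|^2+r^2f^\top Lf\big). \tag{4}$$
*Consequently, $[(I+r^2L)^{-1}]_{vv}\le436/r$.*

Both lemmas are proved in Appendix A.1.

### 3.2 SPECTRAL RESPONSE

Recurrence (3) passes frequencies below about $k^{-2}$ and damps the rest. Lemma 1 controls the resulting bias, and Lemma 2 controls the variance.

**Theorem 1 (Denoising at every node of every graph).** *For every $G$, $k\ge0$, node $i$ and $f\in\mathbb R^n$, we have $H_k\mathbf 1=\mathbf 1$ and*
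$$N_i(H_k)\ge\frac{\min\{k+1,m(G)\}}{872},\qquad \|H_kf-f\|^2\le\frac{(k+1)^2}{3}\mathcal E(f).$$
*For every labeling $y$,*
$$R(\mathrm{sign}(H_kx),y)\le6(k+1)^2\eta(y)+\exp\Big(-\frac{\min\{k+1,m(G)\}}{7000\,\sigma^2}\Big). \tag{5}$$

The proof is in Appendix A.2. Linear growth is best possible, since on a cycle only $4k+1$ features lie within the $2k$ hops that BGC uses.

**Computational cost.** One pass over the edges computes $t$. Each layer uses two sparse multiplications on the original graph and stores one earlier state. Depth is the only parameter.

## 4 OPTIMALITY AND DESIGN ANALYSIS

### 4.1 MINIMAX CLASSIFICATION

Define
$$R^*(\eta,\sigma,m)=\sup_{G:\,m(G)\ge m}\ \inf_{\widehat y}\ \sup_{y:\,\eta(y)\le\eta}R(\widehat y,y).$$
The infimum ranges over all classifiers, which may be randomized and may know $G$, $\eta$ and $\sigma$.

**Theorem 2 (Minimax risk under node homophily).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge1$, $0<\sigma^4\eta\le1$, $\ell=\log(e/(\sigma^4\eta))$ and $m\ge7000\sigma^2\ell$. Then*
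$$c\,\sigma^4\eta\,\ell^2\le R^*(\eta,\sigma,m)\le C\,\sigma^4\eta\,\ell^2. \tag{6}$$
*BGC with $k+1=\lceil7000\sigma^2\ell\rceil$ attains the upper bound on all these graphs. The lower bound holds on arbitrarily large connected graphs.*

*Moreover, for all $\sigma>0$, $0<\eta\le1$ and $m$, we have $R^*(\eta,\sigma,m)\ge\frac12-\sqrt2\,(\sigma^4\eta)^{-1/4}$.*

On large graphs, homophily thus guarantees vanishing error when $\sigma^4\eta\to0$, and guarantees no advantage over guessing when $\sigma^4\eta\to\infty$. The fourth power comes from dense clusters. Noise can hide the label of a cluster of about $\sigma^2$ nodes. If that cluster has a bounded number of outside edges, changing its label costs only about $\sigma^{-4}$ in homophily per node.

One change of sign handles the opposite end of the homophily scale.

**Corollary 1 (Strong heterophily).** *Let $M_-=(I-D^{-1}A)/2$, and replace $W$ in (3) by $W_-=M_-S^{-1}M_-^\top$. Then (5) and Theorem 2 hold with $1-\eta(y)$ in place of $\eta(y)$.*

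Appendix A.3 proves the theorem and the corollary.

### 4.2 RECONSTRUCTION ON EACH GRAPH

Theorem 2 concerns the hardest graph. For real-valued signals, the operator $W$ is optimal on easier graphs too. Given $x=f+\sigma\varepsilon$, let
$$\mathcal M(G,\gamma,\sigma)=\inf_{\widehat f}\ \sup_{\mathcal E(f)\le n\gamma}\frac1n\mathbb E\|\widehat f-f\|^2.$$

**Theorem 3 (Graph-by-graph optimality).** *For every $G$ and $\gamma,\sigma>0$, put $\kappa=2+\sigma^2/\gamma$. There is a polynomial $q$ of degree at most $C\sqrt\kappa\log\kappa$ such that*
$$\sup_{\mathcal E(f)\le n\gamma}\frac1n\mathbb E\|q(L)x-f\|^2\le C\,\mathcal M(G,\gamma,\sigma),$$
*where $C$ is an absolute constant.*

The filter depends on $G$ only through one cutoff frequency, and the depth bound does not depend on $G$ (Appendix A.4).

### 4.3 DESIGN ANALYSIS

**Degree weighting.** The first step of BGC depends on the receiver's whole neighborhood through $t_i$. Endpoint degrees alone cannot replace it.

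**Theorem 4 (Failure of standard normalizations).** *For every depth $k$, each of the following holds on some arbitrarily large connected graphs.*

1. *Given an endpoint rule $T$, at least a fraction $1/C_T$ of the nodes have $N_i(T^k)\le C_T$. The constant $C_T$ depends only on the rule.*
2. *Given $\delta>0$, every polynomial $q$ of degree at most $k$ has $N_i(q(P_{\rm g}))\le1+\delta$ on at least a fraction $1-\delta$ of the nodes.*
3. *Every polynomial $q$ of degree at most $k$ has $N_i(q(P_{\rm m}))\le100$ on at least a third of the nodes.*

Take two copies of such a graph with opposite constant labels. This task is balanced and perfectly homophilous, yet the risks are bounded below independently of $k$. In part 2, even a filter chosen after seeing the graph has risk at least $(1-\delta)\Phi(-\sqrt{1+\delta}/\sigma)$, essentially that of ignoring the edges. By (5), the risk of BGC on the same tasks is exponentially small in $k/\sigma^2$.

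The proof (Appendix A.5) also gives degree potentials a structural role. Restricted to two degree values, an endpoint rule either concentrates its weight on bounded subgraphs or is, up to scale, a random walk conjugated by a function of the degree. Every such function then gives hubs too much weight or too little.

**Depth and spectral range.** Let $L_{\rm g}=I-P_{\rm g}$.

**Proposition 1 (Depth lower bounds).** *On a cycle:*

1. *A classifier that reads only features within distance $h$ has risk at least $\Phi(-\sqrt{2h+1}/\sigma)$ for one of the two constant labelings.*
2. *If $k\ge1$ and $H=\prod_{l=1}^k(I-\tau_lL_{\rm g})$ with all $\tau_l\le3/2$, then $N_i(H)\le8\pi\sqrt k$.*

By part 1, the rate (6) requires depth $\Omega(\sigma^2\ell)$ once $\sigma^4\eta$ is small enough. Part 2 covers nonnegative symmetric averaging layers. It also covers the linear propagation core of DPC with SSC, whose factors on a cycle have $\tau_l=1$ or $|\tau_l|<1$. One scalar per layer is therefore enough for optimality when used as in (3), while the SSC core needs depth $\Omega(\sigma^4\ell^2)$. Appendix A.6 gives the proof.

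## 5 CONCLUSION

Node homophily guarantees accurate classification on arbitrary large graphs exactly when $\sigma^4\eta$ is small. Degree ratios, one receiver-dependent normalizer and one scalar per layer attain the optimal risk at the optimal order of depth.

The constants are large and unoptimized, so these results describe scaling and make no claim about benchmark accuracy. Theorem 4 does not cover nonlinear networks, rules that change with depth, or DPC with its receiver-dependent term. We prove graph-by-graph optimality for reconstruction only.

## A THEORETICAL ANALYSIS

Appendices A.1 and A.2 prove the guarantees for BGC. Appendices A.3 and A.4 establish optimality, and Appendices A.5 and A.6 treat the alternative designs.

### A.1 DEGREE BALANCING

*Proof of Lemma 1.* For arbitrary $g$, consider
$$F(f,g)=\frac12\|f-g\|^2+\frac12\sum_i\frac1{d_i}\sum_{j\sim i}(f_i-g_j)^2=\|f\|^2-2f^\top Mg+g^\top Sg. \tag{7}$$
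The minimum over $g$ is attained at $g=S^{-1}M^\top f=Kf$ and equals $f^\top Lf$. Comparing with $F(f,f)=\mathcal E(f)/2$ gives the first inequality.

Now take $g=Kf$. The first term of (7) gives the second inequality. Summing $(g_i-g_j)^2\le2(g_i-f_i)^2+2(f_i-g_j)^2$ with weights $1/d_i$ gives $\mathcal E(g)\le4F(f,g)$, which is the third. Finally, $S\succeq I/2$ and $g^\top Sg=f^\top Wf\le\|f\|^2$ give the fourth. □

*Proof of Lemma 2.* We first show that every $g\in\mathbb R^n$ satisfies
$$g_v^2\le\max\{9\|g\|^2/r,\ 54r\,\mathcal E(g)\}. \tag{8}$$
We may assume $a=g_v>0$. Let $V_1=\{i:g_i>a/3\}$ and $V_2=\{i:g_i>2a/3\}$. There are three cases.

If $|V_1|\ge r$, then $\|g\|^2\ge ra^2/9$.

If some node of $V_2$ has at least half its neighbors outside $V_1$, then its term in $\mathcal E(g)$ is at least $a^2/18$.

Otherwise $|V_1|<r\le m(G)$, and each node of $V_2$ has more than half its neighbors in $V_1$. The component of $v$ is not contained in $V_2$. Take a shortest path $v=v_0,\dots,v_p$ to the complement of $V_2$. Any node is adjacent to at most three nodes of a shortest path, so
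$$\sum_{s<p}d_{v_s}\le2\sum_{s<p}|\{j\in V_1:j\sim v_s\}|\le6r.$$
By Cauchy–Schwarz,
$$\frac{a^2}9\le(g_{v_0}-g_{v_p})^2\le6r\sum_{s<p}\frac{(g_{v_s}-g_{v_{s+1}})^2}{d_{v_s}}\le6r\,\mathcal E(g).$$
This proves (8) in all cases.

Apply (8) to $g=Kf$. Lemma 1 gives
$$f_v^2\le2g_v^2+2\|f-g\|^2\le\frac{36}r\|f\|^2+(432r+4)f^\top Lf,$$
which implies (4). For $f=(I+r^2L)^{-1}e_v$, both $f_v$ and $\|f\|^2+r^2f^\top Lf$ equal $[(I+r^2L)^{-1}]_{vv}$. The last claim follows. □

### A.2 SPECTRAL RESPONSE

*Proof of Theorem 1.* **Step 1: the filter.** Put $r=k+1$. The Chebyshev polynomials of the second kind satisfy $U_0=1$, $U_1(s)=2s$ and $U_{l+1}=2sU_l-U_{l-1}$. Hence (3) gives $H_k=q_k(L)$, where $q_k(\lambda)=U_k(1-\lambda)/r$. For $\lambda=1-\cos\theta\in[0,1]$,
$$q_k(\lambda)=\frac{\sin r\theta}{r\sin\theta}=\frac1r\sum_{j=0}^k\cos((k-2j)\theta).$$
We have $\sin^2\theta=\lambda(2-\lambda)\ge\lambda$, and $1-\cos a\theta\le a^2\lambda$ for integers $a$. The mean of $(k-2j)^2$ over $j$ is $(r^2-1)/3$. Therefore
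$$q_k(\lambda)^2\le\min\Big\{1,\frac1{r^2\lambda}\Big\}\le\frac2{1+r^2\lambda},\qquad 0\le1-q_k(\lambda)\le\frac{r^2\lambda}3. \tag{9}$$
In particular $q_k(0)=1$, so $H_k\mathbf 1=\mathbf 1$.

**Step 2: variance and bias.** Let $r'=\min\{r,m(G)\}$. By symmetry of $H_k$, (9) and Lemma 2,
$$\sum_j(H_k)_{ij}^2=[q_k(L)^2]_{ii}\le2[(I+r'^2L)^{-1}]_{ii}\le872/r'.$$
Since $1-q_k\le2$, we also have $(1-q_k)^2\le2r^2\lambda/3$. Lemma 1 gives
$$\|H_kf-f\|^2\le\tfrac23r^2f^\top Lf\le\tfrac13r^2\mathcal E(f).$$

**Step 3: classification.** Because $\mathcal E(y)=4n\eta(y)$, the fraction of nodes with $|(H_ky)_i-y_i|>1/2$ is at most $\frac{16}3r^2\eta(y)$. At every other node, the mean score has the correct sign and magnitude at least $1/2$. The noise there is Gaussian with variance at most $872\sigma^2/r'$. The error probability is thus at most $\exp(-r'/(6976\sigma^2))$, proving (5). □

### A.3 MINIMAX CLASSIFICATION

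*Proof of Theorem 2.* Write $\psi=\sigma^4\eta\,\ell^2=\ell^2e^{1-\ell}$. For $\ell\ge1$, we have $e^{-\ell}\le\psi\le\min\{2,6e^{-\ell/2}\}$.

**Step 1: upper bound.** At the stated depth, (5) is at most $6(7001\sigma^2\ell)^2\eta+e^{-\ell}\le C\psi$.

**Step 2: a hard family.** Fix integers $b\ge1$ and $J\ge2$, and let $B$ be a large multiple of $J$. Arrange $B$ copies of $K_{b,b}$, called blocks, in a ring. Join one right node of each block to one left node of the next. The graph is connected and bipartite, with $n=2bB$.

Split the blocks into groups of $J$. Independently in each group, choose a uniformly random block and label it $-1$. Label all other nodes $+1$. At most $2B/J$ edges join different labels, and their endpoints have degree $b+1$. Every such labeling therefore satisfies
$$\eta(y)\le\frac1{2bB}\cdot\frac{2B}J\cdot\frac2{b+1}\le\frac2{Jb^2}. \tag{10}$$

**Step 3: error at one node.** Fix a node $v$ in block $a$, and condition on the choices in all other groups. Let $Q_{a'}$ be the law of $x$ when block $a'$ of this group is chosen. Let $\overline Q$ be the average of $Q_{a'}$ over $a'\ne a$. Set $p=Q_a(\widehat y_v=-1)$ and $\overline p=\overline Q(\widehat y_v=-1)$. The error probability at $v$ is
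$$\frac{1-p}J+\Big(1-\frac1J\Big)\overline p. \tag{11}$$
Two choices give labelings that differ at $4b$ nodes, so $\mathrm{KL}(Q_a\|Q_{a'})=8b/\sigma^2$. Convexity and data processing give
$$8b/\sigma^2\ge\mathrm{KL}(Q_a\|\overline Q)\ge p\log(1/\overline p)-\log2.$$
Thus either $p\le1/2$ or $\overline p\ge e^{-16b/\sigma^2}/4$. Averaging (11) over the nodes and the other groups shows that every classifier has average risk at least
$$\min\Big\{\frac1{2J},\ \frac18e^{-16b/\sigma^2}\Big\}. \tag{12}$$

**Step 4: parameters.** Take $b=\lceil\sigma^2\ell/32\rceil$ and $J=\max\{2,\lceil2/(\eta b^2)\rceil\}$. Then (10) gives $\eta(y)\le\eta$. Using $\sigma\ge1$,
$$\frac1J\ge\min\Big\{\frac12,\frac{\eta b^2}4\Big\}\ge\frac\psi{4096},\qquad e^{-16b/\sigma^2}\ge e^{-16-\ell/2}\ge\frac{e^{-16}}6\psi.$$
With (12), this proves (6).

For the last claim, take $J=2$ and $b=\lceil\eta^{-1/2}\rceil\le2\eta^{-1/2}$. Again $\eta(y)\le\eta$. Pinsker's inequality gives $p-\overline p\le\sqrt{4b/\sigma^2}\le2\sqrt2(\sigma^4\eta)^{-1/4}$. Substitution in (11) completes the proof. □

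*Proof of Corollary 1.* Put $L_-=I-W_-$. Expanding as in (7),
$$f^\top L_-f=\min_g\Big\{\frac12\|f-g\|^2+\frac12\sum_i\frac1{d_i}\sum_{j\sim i}(f_i+g_j)^2\Big\}.$$
This and $W_-\succeq0$ give $0\preceq L_-\preceq I$. Replacing $f,g$ by their entrywise absolute values and using (7) shows that $f^\top L_-f\ge|f|^\top L|f|$. Applying (4) to $|f|$ therefore proves Lemma 2 for $L_-$. The choice $g=y$ gives $y^\top L_-y\le2n(1-\eta(y))$. These are the only properties of $L$ used in the proof of (5).

For the lower bounds, negate labels and features on one side of the bipartite graph in Step 2. This preserves the estimation problem and exchanges $\eta(y)$ with $1-\eta(y)$. □

### A.4 RECONSTRUCTION ON EACH GRAPH

*Proof of Theorem 3.* Let $\nu(\delta)$ be the fraction of eigenvalues of $L$ that are at most $\delta$. Below, $c$ denotes positive absolute constants.

**Step 1: lower bound.** Suppose the signal class contains a centered Euclidean ball of dimension $p$ and radius $a$. Put independent uniform signs of magnitude $\min\{\sigma,a/\sqrt p\}$ on $p$ orthonormal directions. Any test of one sign errs with probability at least $\Phi(-1)$. Hence the total minimax squared error is at least $c\min\{p\sigma^2,a^2\}$. We deduce that
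$$\mathcal M\ge c\min\{\sigma^2\nu(\delta),\gamma/\delta\}\qquad\text{for all }\delta>0. \tag{13}$$

First let $\delta\le1/8$. Take $f$ in the span of the eigenvectors with eigenvalue at most $\delta$, and put $g=Kf$. Lemma 1 gives $\|f-g\|\le\|f\|/2$, and hence $\mathcal E(g)\le4\delta\|f\|^2\le16\delta\|g\|^2$. So $K$ is injective on this span, and the class contains a ball of dimension $n\nu(\delta)$ and squared radius $n\gamma/(16\delta)$.

Now let $\delta>1/8$. The matrix of $\mathcal E$ is positive semidefinite with trace $2n$, so at least $n/2$ of its eigenvalues are at most $4$. The class contains a ball of dimension at least $n/2$ and squared radius $n\gamma/4$. This gives $\mathcal M\ge c\min\{\sigma^2,\gamma\}$, which implies (13).

**Step 2: the cutoff.** The function $\delta\nu(\delta)$ is nondecreasing, right-continuous and unbounded. Fix the least $\delta$ with $\sigma^2\delta\nu(\delta)\ge\gamma$. Then
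$$\delta\ge1/\kappa,\qquad \mathcal M\ge c\gamma/\delta,\qquad \sigma^2\nu(\delta/2)<2\gamma/\delta.$$
It suffices to achieve risk $O(\gamma/\delta)$. If $\delta\ge2$, then $\nu(\delta/2)=1$ and $q=1$ does so.

**Step 3: the filter.** Let $\delta<2$, $r=\lceil4/\sqrt\delta\rceil$ and $s=\lceil\log_2\kappa\rceil$. Put $p(\lambda)=q_{r-1}(\lambda)^2\in[0,1]$. We use the standard majority amplifier (see Buhrman et al., 2007):
$$q(\lambda)=\Pr\{\mathrm{Bin}(2s+1,p(\lambda))>s\}.$$
This is a polynomial of degree at most $2r(2s+1)=O(\sqrt\kappa\log\kappa)$, with $0\le q\le1$ on $[0,1]$.

For $\lambda>\delta/2$, (9) gives $p\le1/8$, so $q\le\binom{2s+1}{s+1}8^{-s-1}\le2^{-s}\le1/\kappa$. The variance per node is therefore at most
$$\sigma^2\nu(\delta/2)+\sigma^2/\kappa\le2\gamma/\delta+\gamma\le4\gamma/\delta.$$
By Markov's inequality and (9),
$$(1-q)^2\le1-q\le2(1-p)\le4(1-q_{r-1})\le\tfrac43r^2\lambda.$$
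Lemma 1 now bounds the squared bias per node by $\frac23r^2\gamma=O(\gamma/\delta)$. □

### A.5 FAILURE OF STANDARD NORMALIZATIONS

*Proof of Theorem 4, part 1.* The case $k=0$ is trivial, so let $k\ge1$. We use the following consequence of Cauchy–Schwarz: if $p$ entries carry at least a fraction $c$ of a nonnegative row's sum, its effective sample size is at most $p/c^2$.

For $\Delta\ge3$, consider graphs whose degrees lie in $\{2,\Delta\}$. On all of them, $T$ becomes symmetric after conjugation by the diagonal matrix with entry $1$ at degree $2$ and $\sqrt{w(\Delta,2)/w(2,\Delta)}$ at degree $\Delta$. We compare the Perron roots of $T$ on the three graphs $K_3$, $K_{\Delta+1}$ and $K_{2,\Delta}$.

**Step 1: unequal roots force concentration.** Suppose that for some $\Delta$, two of these graphs $F_1,F_2$ have roots $\rho_1>\rho_2$. Constants in this step depend only on the rule.

Delete one edge from each graph, which leaves it connected, and call the endpoints its first and second ports. Copies can be arranged in a ring by joining each second port to the next first port. This restores all degrees.

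Call a run of $p$ copies of $F_1$ a *core*. For the symmetrized matrix, repeating the Perron vector of $F_1$ on each copy gives Rayleigh quotient $\rho_1-O(1/p)$. Fix $p$ so that the restriction of $T$ to a core has Perron root $\rho>\rho_2$. Form an arbitrarily long ring in which cores alternate with runs of $2k+1$ copies of $F_2$.

Weight a walk by the product of its entries of $T$. From any core node, the $s$-step walks that stay in the core have total weight at least $c\rho^s$, because the core's Perron vector is positive. On an $F_2$-run, the repeated Perron vector $v$ of $F_2$ satisfies $T_{\rm run}v\le\rho_2v$. So from any node of the run, the $s$-step walks that stay in it have total weight at most $C\rho_2^s$.

Let $i$ lie at distance $h\le\delta k$ from a core, with $\delta\in(0,1)$ chosen below. No other core is reachable in $k$ steps. Let $a_s$ be the sum of $(T^s)_{ij}$ over $j$ in this core. Then $a_k\ge c\rho^sa_{k-s}$ for $0\le s\le k$. Splitting each walk at its last visit to the core, if any, gives
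$$\sum_j(T^k)_{ij}\le C\rho_2^k+C\sum_{s=0}^ka_{k-s}\rho_2^s\le C\rho_2^k+C'a_k.$$
Let $w_0$ be the least of the four edge weights. Walking directly to the core gives $a_k\ge cw_0^h\rho^{k-h}$. This is at least $c\rho_2^k$ if $\delta$ is a sufficiently small constant. The core, which has bounded size, thus carries a fixed fraction of row $i$. Each period of the ring has $O(k)$ nodes and at least $\delta k$ such nodes $i$. This proves the claim in this case.

**Step 2: equal roots force a degree potential.** Suppose instead that the three roots agree for every $\Delta$. The root of $K_3$ does not depend on $\Delta$, so we may rescale $T$ to make all roots equal to $1$. The regular graphs give
$$r_a:=1-u(a)=a\,w(a,a)\in(0,1),\qquad a\in\{2,\Delta\}.$$
The $2\times2$ quotient matrix of $K_{2,\Delta}$ has eigenvalue $1$, which gives $2\Delta\,w(2,\Delta)w(\Delta,2)=r_2r_\Delta$. Put $h_2=1$ and $h_\Delta=r_2/(2w(2,\Delta))$. Then
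$$w(a,b)=\frac{r_a}a\cdot\frac{h_a}{h_b}\qquad\text{for }a,b\in\{2,\Delta\}.$$
Let $P$ be the random walk that stays at $i$ with probability $u(d_i)$ and otherwise moves to a uniform neighbor. For a node $i$ of degree $2$,
$$(T^k)_{ij}=(P^k)_{ij}/h_{d_j}. \tag{14}$$

**Step 3: every potential fails.** Suppose $h_\Delta$ is bounded along a sequence $\Delta\to\infty$. On $K_{2,\Delta}$, a walk from a degree-$2$ node is at one of the two hubs at time $k$ with probability
$$\frac{r_2}{r_2+r_\Delta}\big(1-(1-r_2-r_\Delta)^k\big)\ge\frac{r_2}2\min\{r_2,1-r_2\}.$$
By (14), the hubs carry a fixed fraction of each such row, independently of $k$ and of $\Delta$ in the sequence.

Otherwise $h_\Delta\to\infty$. For odd $\Delta$, subdivide each edge of a perfect matching of $K_{\Delta+1}$ once. A third of the nodes have degree $2$, and each of them has $(T^k)_{ii}\ge u(2)^k$. A step from a clique node reaches a degree-$2$ node with probability at most $1/\Delta$. By (14), the other entries of row $i$ sum to at most $1/h_\Delta+k/\Delta$. Hence $N_i(T^k)\to1$ as $\Delta\to\infty$. □

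*Proof of part 2.* Fix an integer $p>(k+1)/\delta$. Start with a clique on $\mathbb Z_b$, for large $b$. For each $a\in\{1,\dots,p\}$ and $j\in\mathbb Z_b$, add an outer node adjacent to $j+1,\dots,j+a$. There are $(p+1)b$ nodes. Implied constants below depend only on $k$ and $p$.

We have $(P_{\rm g}^s)_{ij}=\sqrt{(d_i+1)/(d_j+1)}\,(P_{\rm m}^s)_{ij}$. Let $i$ be an outer node of degree $a$, and let $s\le k$. Walks ending in the clique are damped by a factor $O(b^{-1/2})$. Walks that step from the clique to an outer node have total $P_{\rm m}$-probability $O(1/b)$. The only other walk stays at $i$. Thus row $i$ of $P_{\rm g}^s$ is $(a+1)^{-s}e_i^\top+O(b^{-1/2})$ in $\ell_1$.

The claim is trivial for $q=0$. Otherwise, scale the coefficients of $q$ to have $\ell_1$-norm one. Row $i$ of $q(P_{\rm g})$ is then
$$q\big(1/(a+1)\big)\,e_i^\top+O(b^{-1/2})\quad\text{in }\ell_1.$$
Evaluation at any $k+1$ distinct points defines a norm on polynomials of degree at most $k$. So there is $c=c(k,p)>0$ such that $|q(1/(a+1))|<c$ for at most $k$ values of $a$. For all other $a$, we get $N_i\le1+O(b^{-1/2})$, uniformly in $q$. The excluded nodes, including the clique, form a fraction at most $(k+1)/(p+1)<\delta$. □

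*Proof of part 3.* Join one hub to every node of a rim consisting of $b$ disjoint $4$-cycles and one cycle of length $4b$. Every row of $q(P_{\rm m})$ sums to $q(1)$. The claim is trivial if $q(1)=0$, so assume $q(1)=1$.

The rim and the hub form a two-state quotient chain. Its second eigenvalue is $\lambda_b=-\frac14+\frac1{8b+1}$, and its stationary hub probability is $\pi_b\ge1/5$. Every rim row of $q(P_{\rm m})$ has hub entry $\pi_b(1-q(\lambda_b))$. If $q(\lambda_b)\le1/2$, then $N_i\le100$ on the whole rim.

A nonconstant Fourier mode of a rim cycle, extended by zero, is a right eigenvector of $P_{\rm m}$ with eigenvalue $(1+2\cos\theta)/4$. By Bessel's inequality, the squared row norm at a node of a $4$-cycle is at least $q(-1/4)^2/4$. If $q(-1/4)\ge1/4$, these $4b$ nodes have $N_i\le64$.

In the remaining case, $q$ changes by at least $1/4$ over an interval of length $1/(8b+1)$. Its coefficient norm is therefore at least $c_kb$ for some $c_k>0$. On the long cycle, Bessel's inequality bounds each squared row norm below by
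$$\frac1{4b}\sum_{j=1}^{4b-1}q\Big(\frac{1+2\cos(\pi j/(2b))}4\Big)^2.$$
As $b\to\infty$, these quadratic forms converge to a positive definite form on polynomials of degree at most $k$. For large $b$, the bound thus exceeds $1$ for all remaining $q$, and the $4b$ nodes of the long cycle have $N_i\le1$. In every case, at least $4b$ of the $8b+1$ nodes have $N_i\le100$. □

### A.6 DEPTH LOWER BOUNDS

*Proof of Proposition 1.* For part 1, each node tests $y=\mathbf 1$ against $y=-\mathbf 1$ using at most $2h+1$ independent observations. The optimal average error of this test is at least $\Phi(-\sqrt{2h+1}/\sigma)$. Averaging over nodes gives the claim.

For part 2, the eigenvalue of $L_{\rm g}$ at Fourier frequency $\theta\in(-\pi,\pi]$ is $\frac23(1-\cos\theta)\le\theta^2/3$. For $|\theta|\le k^{-1/2}$, each factor has response at least $1-1/(2k)$, so $H$ has response at least $1/2$. At least a fraction $1/(2\pi\sqrt k)$ of the frequencies lie in this range. Parseval's identity gives $\sum_jH_{ij}^2\ge1/(8\pi\sqrt k)$. Since $H\mathbf 1=\mathbf 1$, the claim follows. □
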